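# A Short Proof of Capacity Bounds for Identification With Effective Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given for the upper bound of Rosenberger, Ibrahim, Bash, Deppe, Ferrara and Pereg on the identification capacity of a finite discrete memoryless wiretap channel, under semantic effective secrecy with an i.i.d. reference distribution. The converse rests on the pigeonhole principle and Jensen's inequality for a random codebook. The same Jensen estimate is used to prove that more capable channels attain the bound, provided that some input simulating the reference distribution gives the legitimate receiver strictly more information than the eavesdropper. The original statement omits this proviso and is false without it. If the reference distribution is simulated by an input of full support, a more capable channel that violates the proviso has capacity zero.

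## I. Introduction

In identification (ID), the receiver Bob only has to test whether the sender Alice chose one particular message. With randomized encoding, the number of messages can grow doubly exponentially in the block length, at any rate below the Shannon capacity [2]. Secrecy does not reduce this rate if the secrecy capacity is positive [3]. Effective secrecy [4] demands more: the observation of an adversary, Willie, must be close to a prescribed reference distribution.

Ibrahim, Ferrara and Deppe [5] gave an achievable ID rate under this constraint. Rosenberger et al. [1] derived an upper bound and stated that it is tight for more capable channels. An extended treatment appears in [6], where the codes are built from a transmission code that approximates output statistics and an ID code for the noiseless channel.

The standard ID converse, due to Han and Verdú [7], replaces each encoder by the empirical distribution of a tuple of samples and then counts the tuples. To justify the replacement, one truncates a likelihood ratio and estimates a variance [8], or uses large deviations for hypergraphs [9]; see [10] for a survey. A difficulty is that the natural truncation depends on the message. This caused a gap in Steinberg's argument [11], noticed by Hayashi [8]. Watanabe [12] closed the gap with a common auxiliary output distribution and a minimax theorem. The proof in [1] adapts Watanabe's bound to the convex hull of the encoders. It also invokes a lemma of Ahlswede on secret ID, Csiszár's sum identity, the support lemma, and the coding theorem of [5].

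Here, we reverse the assignment of tuples to messages. To each tuple we assign the message whose test is most likely to accept it. If messages outnumber tuples, then some message is never assigned, and Jensen's inequality shows that its encoder has large mutual information. The converse thus needs no truncated channel, variance estimate, typicality or minimax theorem. The same Jensen estimate gives stealth in the direct part, so no coding theorem is assumed.

The zero-capacity statement and the upper bound of [1, Theorem 1] are proved exactly as stated there. The formula for more capable channels cannot be proved as stated, because it fails when Bob and Willie have the same noiseless channel. We prove it under the strictness condition (S) in Section III. We also show that, without (S), a more capable channel has capacity zero whenever an input of full support simulates the reference distribution.

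Several ingredients are known. The case $\phi=\log$ of Lemma 1 is the resolvability estimate of Hayashi [8] and of Hou and Kramer [13]. The single-letterization of stealth is the one used in [4] and [1]. The code in the direct part is a variant of the random-bin codes of Bracher and Lapidoth [14] and of Zhang and Tan [15]. The step that we have not seen elsewhere is the proof of Lemma 2, which combines the unassigned message with a bounded choice of $\phi$.

Section II fixes the notation, and Section III states the results. Section IV explains why (S) is needed. The whole proof of the theorem is in Sections V and VI, and Section VII concludes.

## II. Preliminaries

All alphabets are finite, logarithms are natural, and $\mathcal P(\mathcal A)$ is the set of distributions on $\mathcal A$. Besides basic properties of entropy, the law of large numbers, and the inequalities of Jensen and Markov, we use two standard facts.

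* *Pinsker's inequality:* $|P(\mathcal D)-P'(\mathcal D)|\le\sqrt{D(P\|P')/2}$ for every event $\mathcal D$.
* *Hoeffding's inequality* [16]: the average of $K$ independent $[0,1]$-valued random variables exceeds its mean by more than $t>0$ with probability at most $e^{-2Kt^2}$.

### A. Channels

For a channel $G:\mathcal A\to\mathcal P(\mathcal B)$ and an input distribution $P$, we write $PG$ for the output distribution and $I(P,G)$ for the mutual information. With $A\sim P$ and $B\sim G(\cdot|A)$, define the random likelihood ratio
$$
\rho_{P,G}=\frac{G(B|A)}{PG(B)} .
$$
It is positive almost surely, and
$$
\mathbb E[\log\rho_{P,G}]=I(P,G),\qquad \mathbb E[1/\rho_{P,G}]\le\sum_{a,b}P(a)\,PG(b)=1. \tag{1}
$$
The empirical distribution of a tuple $\mathbf a=(a_1,\dots,a_K)\in\mathcal A^K$ is denoted by $\hat P_{\mathbf a}$, so that $\hat P_{\mathbf a}G=\frac1K\sum_k G(\cdot|a_k)$.

A discrete memoryless wiretap channel $W_{YZ|X}$ has marginals $W=W_{Y|X}$ to Bob and $V=W_{Z|X}$ to Willie. As in [1], it is *more capable* if $I(P,W)\ge I(P,V)$ for all $P\in\mathcal P(\mathcal X)$.

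### B. Identification codes and effective secrecy

An $(M|\lambda_1,\lambda_2)$ *ID code* for $G$ consists of encoders $E_m\in\mathcal P(\mathcal A)$ and decision sets $\mathcal D_m\subseteq\mathcal B$, for $m=1,\dots,M$, such that
$$
E_mG(\mathcal D_m^c)\le\lambda_1,\qquad E_mG(\mathcal D_{m'})\le\lambda_2\quad\text{for all } m\ne m'.
$$
Fix a reference distribution $Q\in\mathcal P(\mathcal Z)$. An *effectively secret ID (ESID) code* of block length $n$ is an ID code for $W^n$ that also satisfies
$$
D(E_mV^n\|Q^n)\le\delta\quad\text{for all } m .
$$
A rate $R$ is *achievable* if, for all $\lambda_1,\lambda_2,\delta>0$ and all large $n$, there is such a code with $\log\log M\ge nR$. The capacity $\mathsf C_{\mathsf{ESID}}$ is the supremum of the achievable rates, and it is $0$ if no positive rate is achievable.

The inputs that simulate $Q$ form the compact convex set
$$
\mathcal F=\{P\in\mathcal P(\mathcal X):PV=Q\}.
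$$
If $\mathcal F\neq\emptyset$, we put $C^*=\max_{P\in\mathcal F}I(P,W)$.

## III. Results

We begin with the achievable rate of [5], stated with a strict inequality.

**Proposition 1.** *If $P\in\mathcal F$ and $I(P,W)>I(P,V)$, then $\mathsf C_{\mathsf{ESID}}\ge I(P,W)$.*

Call a distribution $P_{UX}$ *admissible* if $P_X\in\mathcal F$ and $I(U;Y)\ge I(U;Z)$, where $U-X-YZ$ is a Markov chain.

**Theorem 1.** *For every discrete memoryless wiretap channel and every $Q\in\mathcal P(\mathcal Z)$, the following hold.*

*(a) If no $P_{UX}$ is admissible, then $\mathsf C_{\mathsf{ESID}}=0$.*

*(b) Otherwise,*
$$
\mathsf C_{\mathsf{ESID}}\le\max_{\substack{P_{UX}\text{ admissible}\\ |\mathcal U|\le|\mathcal X|+2}}I(X;Y). \tag{2}
$$

*(c) If the channel is more capable and*
$$
I(P,W)>I(P,V)\quad\text{for at least one }P\in\mathcal F, \tag{S}
$$
*then $\mathsf C_{\mathsf{ESID}}=C^*$.*

Both results are proved in Section VI.

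*Remark 1.* A constant $U$ satisfies $I(U;Y)=I(U;Z)=0$. Hence an admissible distribution exists if and only if $\mathcal F\ne\emptyset$, and the maximum in (2) equals $C^*$. The auxiliary variable therefore needs no attention in the converse.

*Remark 2.* Condition (S) is the only difference from [1, Theorem 1]. It can be dropped if "more capable" is read strictly, as $I(P,W)>I(P,V)$ for every $P$ that is not a point mass. Indeed, if $C^*>0$, then a maximizer is not a point mass, so (S) holds. If $C^*=0$, the formula follows from (b).

## IV. Example: More capable channels without a strict advantage

Let $X=Y=Z$ be binary and let $Q$ be uniform. This channel is more capable, and $C^*=\log 2$. However, Bob sees exactly what Willie sees. For two messages $m\ne m'$, Pinsker's inequality gives
$$
1-\lambda_1-\lambda_2\le E_mW^n(\mathcal D_m)-E_{m'}W^n(\mathcal D_m)\le\sqrt{2\delta}. \tag{3}
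$$
This is impossible for small $\lambda_1,\lambda_2,\delta$, so $\mathsf C_{\mathsf{ESID}}=0$. Thus (S) cannot be omitted from Theorem 1(c). The example also shows that the inequality in Proposition 1 cannot be weakened to "$\ge$", as it is in [1, Proposition 1].

The next statement shows that this failure is general. It is not used in the proof of Theorem 1. Its proof follows the standard tensorization argument for less noisy channels; see, e.g., [17].

**Proposition 2.** *Let $P_0\in\mathcal F$ have full support. Suppose that $I(U;Y)\le I(U;Z)$ whenever $U-X-YZ$ and $X\sim P_0$. Then every ESID code with $\lambda_1+\lambda_2+\sqrt{2\delta}<1$ has only one message, and $\mathsf C_{\mathsf{ESID}}=0$.*

*Proof.* Put $S=P_0W$ and let $P\in\mathcal P(\mathcal X)$. For small $t>0$, we can write $P_0=tP+(1-t)P_t$, where $P_t$ is a distribution and $P_t-P_0=O(t)$. Let $U$ indicate the component of this mixture. Then
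$$
I(U;Y)=tD(PW\|S)+O(t^2),\qquad I(U;Z)=tD(PV\|Q)+O(t^2).
$$
Letting $t\to0$ gives $D(PW\|S)\le D(PV\|Q)$ for every $P$.

Now let $X^n\sim E_m$, and define $\Delta_i=D(P_{Y^iZ_{i+1}^n}\|S^i\otimes Q^{n-i})$ for $0\le i\le n$. With $T_i=(Y^{i-1},Z_{i+1}^n)$, we have $T_i-X_i-Y_iZ_i$, so the chain rule yields
$$
\Delta_i-\Delta_{i-1}=\mathbb E\big[D(P_{X_i|T_i}W\|S)-D(P_{X_i|T_i}V\|Q)\big]\le0 .
$$
Hence $D(E_mW^n\|S^n)=\Delta_n\le\Delta_0\le\delta$ for every $m$, and (3) holds for any two distinct messages. ∎

Suppose that the channel is more capable, that $P_0\in\mathcal F$ has full support, and that (S) fails. For $X\sim P_0$, we then have $I(X;Y)=I(X;Z)$, and so
$$
I(U;Y)-I(U;Z)=I(X;Z|U)-I(X;Y|U)\le0 .
$$
Thus Proposition 2 applies. For more capable channels where $\mathcal F$ contains an input of full support, the capacity is therefore completely determined:
$$
\mathsf C_{\mathsf{ESID}}=\begin{cases}C^*&\text{if (S) holds,}\\[2pt] 0&\text{otherwise.}\end{cases} \tag{4}
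$$

## V. Auxiliary identification converse

The first lemma serves both directions of the proof. Its sum runs over those $b$ with $\hat P_{\mathbf A}G(b)>0$; almost surely, these also satisfy $PG(b)>0$.

**Lemma 1.** *Let $\mathbf A=(A_1,\dots,A_K)$ be i.i.d. with distribution $P$. For every concave nondecreasing $\phi:(0,\infty)\to\mathbb R$,*
$$
\mathbb E\sum_b\hat P_{\mathbf A}G(b)\;\phi\!\left(\frac{\hat P_{\mathbf A}G(b)}{PG(b)}\right)\le\mathbb E\,\phi\!\left(1+\frac{\rho_{P,G}}K\right).
$$

*Proof.* Let $B$ be the output of $G$ on input $A_1$. By symmetry among $A_1,\dots,A_K$, the left side equals $\mathbb E\,\phi\big(\hat P_{\mathbf A}G(B)/PG(B)\big)$. Given $(A_1,B)$, the entries $A_2,\dots,A_K$ still have distribution $P$. The argument of $\phi$ therefore has conditional mean
$$
\frac1K\cdot\frac{G(B|A_1)}{PG(B)}+\frac{K-1}K .
$$
The claim follows from Jensen's inequality and the monotonicity of $\phi$. ∎

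The second lemma plays the role of Fano's inequality.

**Lemma 2.** *Let $K$ be a positive integer. Every $(M|\lambda_1,\lambda_2)$ ID code for $G:\mathcal A\to\mathcal P(\mathcal B)$ with $M>|\mathcal A|^K$ has a message $m$ such that*
$$
I(E_m,G)\ge(1-3\lambda_1-3\lambda_2)\log K-1 .
$$

*Proof.* For each $\mathbf a\in\mathcal A^K$, write $S_{\mathbf a}=\hat P_{\mathbf a}G$, and choose a message $g(\mathbf a)$ that maximizes $S_{\mathbf a}(\mathcal D_j)$ over $j$. Since $M>|\mathcal A|^K$, some message $m$ is never chosen. Put $S=E_mG$ and $\rho=\rho_{E_m,G}$.

Since $uv/(u+v)\le\min(u,v)$, every $\mathbf a$ satisfies
$$
\sum_{b:\,S_{\mathbf a}(b)>0}\frac{S_{\mathbf a}(b)S(b)}{S_{\mathbf a}(b)+S(b)}
\le S(\mathcal D_{g(\mathbf a)})+S_{\mathbf a}(\mathcal D_{g(\mathbf a)}^c)
\le\lambda_2+S_{\mathbf a}(\mathcal D_m^c). \tag{5}
$$
The last step uses $g(\mathbf a)\neq m$ for the first term and the maximality of $g(\mathbf a)$ for the second.

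Draw the entries of $\mathbf a$ independently from $E_m$. Then $S_{\mathbf a}$ has mean $S$, so the right side of (5) has mean at most $\lambda_1+\lambda_2$. By Lemma 1 with $\phi(t)=-1/(1+t)$, the left side has mean at least $\mathbb E[1/(2+\rho/K)]$. Hence
$$
\tfrac13\Pr(\rho\le K)\le\mathbb E\,\frac1{2+\rho/K}\le\lambda_1+\lambda_2 .
$$
Finally, $\log\rho\ge\mathbb 1\{\rho>K\}\log K-1/\rho$ holds pointwise. Taking expectations and using (1) proves the lemma. ∎

## VI. Proof of Theorem 1

### A. Parts (a) and (b)

Let $R>0$ be achievable. By Remark 1, it suffices to show that $\mathcal F\neq\emptyset$ and $R\le C^*$.

Fix $0<r<R$ and $0<\lambda<1/6$. For each large $n$, take an ESID code with $\lambda_1=\lambda_2=\lambda$, $\delta=1$ and $\log M\ge e^{nR}$. Put $K=\lceil e^{nr}\rceil$. Then $M>|\mathcal X^n|^K$ for large $n$, so Lemma 2 gives a message $m$ with
$$
I(E_m,W^n)\ge(1-6\lambda)nr-1 .
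$$
Let $X^n\sim E_m$, and let $P_n$ be the average of the distributions of $X_1,\dots,X_n$. Entropy is subadditive and concave, so $H(Y^n)\le nH(P_nW)$ and $H(Z^n)\le nH(P_nV)$. Therefore
$$
\begin{aligned}
I(E_m,W^n)&=H(Y^n)-n\sum_xP_n(x)H(W(\cdot|x))\le nI(P_n,W),\\
1\ge D(E_mV^n\|Q^n)&=-H(Z^n)-n\sum_zP_nV(z)\log Q(z)\ge nD(P_nV\|Q).
\end{aligned}
$$
Let $P$ be a limit point of $(P_n)$. The second line and Pinsker's inequality give $PV=Q$, so $P\in\mathcal F$. The first line and continuity give $C^*\ge I(P,W)\ge(1-6\lambda)r$. Letting $\lambda\to0$ and $r\to R$ proves (a) and (b). ∎

### B. Proof of Proposition 1

Fix $r$ with $I(P,V)<r<I(P,W)$, and fix $\lambda_1,\lambda_2,\delta>0$. Put $\lambda=\min(\lambda_1,\lambda_2)$, $K=\lceil e^{nr}\rceil$ and $S=(PW)^n$. To a tuple $\mathbf a\in(\mathcal X^n)^K$, associate the encoder $\hat P_{\mathbf a}$ and the decision set
$$
\mathcal D_{\mathbf a}=\bigcup_{k=1}^K\Big\{y^n:W^n(y^n|a_k)>\tfrac{2K}{\lambda}\,S(y^n)\Big\}.
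$$
Each set in the union has $S$-probability at most $\lambda/(2K)$, so $S(\mathcal D_{\mathbf a})\le\lambda/2$ for every $\mathbf a$. Let $\mathbf A$ have $K$ independent entries with distribution $P^n$.

*Missed identification.* Since $r<I(P,W)$, the law of large numbers gives
$$
\mathbb E\,\hat P_{\mathbf A}W^n(\mathcal D_{\mathbf A}^c)\le\Pr\big(\rho_{P^n,W^n}\le2K/\lambda\big)\to0. \tag{6}
$$

*Effective secrecy.* For $0<s\le1$ and $u\ge0$, we have $s\log(1+u)\le\log(1+u^s)\le u^s$. Since $P^nV^n=Q^n$, Lemma 1 with $\phi=\log$ yields
$$
\mathbb E\,D(\hat P_{\mathbf A}V^n\|Q^n)\le\mathbb E\log\Big(1+\frac{\rho_{P^n,V^n}}K\Big)\le\frac1s\Big(e^{-sr}\,\mathbb E[\rho_{P,V}^{\,s}]\Big)^n. \tag{7}
$$
At $s=0$, the last bracket equals $1$ and has derivative $I(P,V)-r<0$. Thus (7) tends to zero for a small fixed $s>0$.

*False identification.* For fixed $\mathbf a$, the quantity $\hat P_{\mathbf A}W^n(\mathcal D_{\mathbf a})$ is an average of $K$ independent $[0,1]$-valued variables, each with mean $S(\mathcal D_{\mathbf a})\le\lambda/2$. By Hoeffding's inequality,
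$$
\Pr\big(\hat P_{\mathbf A}W^n(\mathcal D_{\mathbf a})>\lambda\big)\le e^{-K\lambda^2/2}. \tag{8}
$$

Draw $N=\lfloor\frac14e^{K\lambda^2/2}\rfloor$ independent copies $\mathbf A_1,\dots,\mathbf A_N$ of $\mathbf A$. Discard the index $j$ if

* $\hat P_{\mathbf A_j}W^n(\mathcal D^c_{\mathbf A_j})>\lambda$, or
* $D(\hat P_{\mathbf A_j}V^n\|Q^n)>\delta$, or
* $\hat P_{\mathbf A_j}W^n(\mathcal D_{\mathbf A_l})>\lambda$ for some $l\ne j$.

By (6), (7) and Markov's inequality, the first two events have probability $o(1)$. By (8) and the union bound, the third has probability at most $1/4$. For large $n$, some outcome therefore retains at least $N/2$ indices, and these form an ESID code with the required parameters.

Since $\frac1n\log\log(N/2)\to r$, every rate below $r$ is achievable. Letting $r\to I(P,W)$ proves the proposition. ∎

### C. Part (c)

Put $f(P)=I(P,W)-I(P,V)$. On $\mathcal F$, the term $I(P,V)=H(Q)-\sum_xP(x)H(V(\cdot|x))$ is affine in $P$, so $f$ is concave there.

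Let $P^*\in\mathcal F$ attain $C^*$. Then $f(P^*)\ge0$, because the channel is more capable. By (S), there is $P'\in\mathcal F$ with $f(P')>0$. For $0<t\le1$, the mixture $P_t=(1-t)P^*+tP'$ lies in $\mathcal F$ and satisfies $f(P_t)\ge tf(P')>0$. Proposition 1 gives
$$
\mathsf C_{\mathsf{ESID}}\ge I(P_t,W),
$$
and the right side tends to $C^*$ as $t\to0$. Together with (b) and Remark 1, this proves (c). ∎

## VII. Conclusion

The upper bound of [1] follows from one message that no input tuple selects, together with Jensen's inequality and the usual single-letterization. The same Jensen estimate and a single expurgation give the matching lower bound for more capable channels that satisfy (S). By (4), condition (S) is also necessary for positive capacity of a more capable channel, if $\mathcal F$ contains an input of full support.

Two questions are not settled here. If a more capable channel violates (S) and no input in $\mathcal F$ has full support, we prove only the upper bound. The gap between the upper and lower bounds of [1] for channels that are not more capable is not addressed.
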